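# How Slowly May Quantization Steps Decay? Sharp Exponents for Quantized Group ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how far the convergence theorem for quantized group ADMM (Q-GADMM) can be improved. That theorem assumes summable quantization steps, so for steps of order $k^{-\alpha}$ it requires $\alpha>1$. We show that the true threshold is $\alpha=1/4$. Above it, all conclusions of the theorem hold for every convex problem with a saddle point. Below it, we construct a problem with four workers in dimension four on which the expected loss is unbounded, using the original stochastic quantizer and non-increasing steps. The residuals, in contrast, vanish for every $\alpha>0$. For possibly biased errors, as in classical inexact ADMM, we prove that the thresholds are $3/4$ for the loss and $1/2$ for the residuals.

## I. Introduction

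When edge devices train a model together, the precision of their messages largely determines the cost of training. Elgabli et al. [1] reduce this cost with Q-GADMM, a quantized form of group ADMM [2]. Workers are arranged in a chain, and each sends a randomly rounded model increment to its neighbors.

Their Theorem 2 states that the residuals vanish in mean square and the expected loss tends to the optimum, provided the quantization steps are non-increasing and summable. Halving a step costs about one bit per coordinate, so it matters how much of this decay is needed. Without summability the iterates may wander to infinity, and the usual Lyapunov argument no longer applies.

Table I gives the answer. Convergence always holds when $\alpha$ exceeds the entry, and can fail when $\alpha$ is below it. For the zero entry, it can fail at $\alpha=0$.

**Table I.** Critical exponents for errors of size $O(k^{-\alpha})$.

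| Errors | Residuals vanish | Loss tends to the optimum |
|---|---|---|
| Unbiased (Q-GADMM) | $0$ | $1/4$ |
| Arbitrary | $1/2$ | $3/4$ |

Our contributions are as follows.

- We bound the residuals and the loss at the last iterate, without summable errors or bounded iterates (see Theorem 1).
- We show that $1/4$ cannot be improved, even with the quantizer and bit constraint of [1] (see Theorem 2).
- We show that $1/2$ and $3/4$ cannot be improved for arbitrary errors, already for two workers in finite dimension (see Theorem 3).
- We show that for Lipschitz losses, such as the hinge and logistic losses, Q-GADMM tolerates every $\alpha>0$ (see Proposition 1).

## II. Related Works

Quantized methods often shrink their steps geometrically. This is the case for the censored successor of Q-GADMM [3] and for the finite-bit frameworks in [4], [5]. With a fixed step, convergence to a neighborhood is studied in [6].

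Summability is the classical error condition for the proximal point method [7] and ADMM [8]. It is extended to random errors in [9]. For unbiased errors, a standard supermartingale argument [10] needs only square summability, that is, $\alpha>1/2$.

Nonsummable errors in fixed-point and proximal iterations are studied in [11]–[13]. The closest work is that of Bravo, Cominetti and Pavez-Signé [11]. Under a boundedness assumption, they obtain the residual rate $k^{1/2-\alpha}$ for Krasnosel'skii–Mann iterations, so the sufficiency of our entry $1/2$ is essentially theirs. Liu and Hu [14] give sharp objective bounds for Douglas–Rachford splitting with errors, in a setting where the error-free rate is $O(1/k)$. There $\alpha>1/2$ suffices for the objective, which Theorem 3 shows to be false for general convex problems. We know of no earlier proof of the thresholds $1/4$ and $3/4$, nor of a fixed finite-dimensional ADMM instance showing that $1/2$ is necessary.

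Our proofs borrow several tools: the bound of the objective by a residual times a distance [15], suffix averaging [16], a martingale moment inequality [17], the partial-inverse form of ADMM [18], and the spiraling of Douglas–Rachford iterates between two subspaces [19].

## III. Problem Formulation and Error Models

We consider $N\ge2$ workers solving

$$\min\ \sum_{n=1}^N f_n(\theta_n)\quad\text{subject to}\quad\theta_n=\theta_{n+1}\in\mathbb R^d,\quad n<N.$$

As in [1], each $f_n$ is closed, proper and convex, and the Lagrangian has a saddle point. We call such a problem *admissible* and denote its optimal value by $F^*$.

### A. Stochastic Quantization

Worker $n$ has a model $\theta_n^k$ and a transmitted model $\hat\theta_n^k$. It chooses a number of bits $b_n^k$, possibly depending on the past, and sets

$$R_n^k=\|\theta_n^k-\hat\theta_n^{k-1}\|_\infty,\qquad\Delta_n^k=2R_n^k/(2^{b_n^k}-1).$$

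Each entry of $\theta_n^k-\hat\theta_n^{k-1}$ is rounded, independently and without bias, to an adjacent point of the grid $\{-R_n^k,-R_n^k+\Delta_n^k,\dots,R_n^k\}$. Adding the result to $\hat\theta_n^{k-1}$ gives $\hat\theta_n^k$. If $R_n^k=0$, the transmission is exact and any positive step may be recorded. The bit constraint [1, Eq. (11)] is equivalent to $\Delta_n^k\le\Delta_n^{k-1}$.

### B. Q-GADMM Operations

All variables start at zero, $\rho>0$, and $\lambda_0=\lambda_N=0$. First the odd workers (heads), and then the even workers (tails), compute and transmit

$$\theta_n^{k+1}=\arg\min_\theta\Big\{f_n(\theta)+\langle\lambda_n^k-\lambda_{n-1}^k,\theta\rangle+\frac\rho2\sum_{m\sim n}\|\theta-\hat\theta_m\|^2\Big\},\tag{1}$$

where $\hat\theta_m$ is the latest model transmitted by neighbor $m$. The dual update is

$$\lambda_n^{k+1}=\lambda_n^k+\rho(\hat\theta_n^{k+1}-\hat\theta_{n+1}^{k+1}).\tag{2}$$

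We measure progress by

$$\Gamma_k=\sum_nf_n(\theta_n^k)-F^*,\qquad\mathcal R_k=\sum_{n<N}\|\theta_n^k-\theta_{n+1}^k\|+\rho\sum_{n\text{ even}}\|\hat\theta_n^k-\hat\theta_n^{k-1}\|.$$

The quantity $\mathcal R_k$ dominates the primal and dual residuals of [1].

Fix a deterministic, positive, non-increasing sequence $(\delta_k)$. We use two error models.

- **(A) Arbitrary errors:** $\|\hat\theta_n^k-\theta_n^k\|_\infty\le\delta_k$ for all $n$ and $k$.
- **(U) Unbiased errors:** (A) holds, and each error has mean zero given everything that precedes its transmission.

Q-GADMM satisfies (U) whenever $\Delta_n^k\le\delta_k$.

## IV. Convergence Analysis

We first write the algorithm on the edges of the chain. Let $X^k$ and $Z^k$ list, for every edge, the models of its head and its tail. Define $\hat X^k$ and $\hat Z^k$ likewise, and put $\Lambda_n^k=(-1)^{n-1}\lambda_n^k/\rho$. The errors $\xi^k=\hat X^k-X^k$ and $\zeta^k=\hat Z^k-Z^k$ have norm at most $\sigma_k=\sqrt{Nd}\,\delta_k$.

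Let $F_h(X)=\rho^{-1}\sum_{n\text{ odd}}f_n(\theta_n)$ if $X$ is such a list, and $F_h(X)=+\infty$ otherwise. Define $F_t$ in the same way for the tails. Denote their proximal maps by $P_h$ and $P_t$. The reflections $J_h=2P_h-I$ and $J_t=2P_t-I$ are nonexpansive.

With $u^k=\Lambda^k+\hat Z^k$, the updates for $k\ge1$ become

$$Z^k=P_tu^k,\qquad w^k=J_tu^k+2\zeta^k,\qquad X^{k+1}=P_hw^k,$$

$$u^{k+1}=u^k-G^k+\xi^{k+1},\qquad G^k=\hat Z^k-X^{k+1}=\tfrac12(u^k-J_hw^k).\tag{3}$$

The error-free map is $\mathsf T=\frac12(I+J_hJ_t)$, and we put $\mathsf G=I-\mathsf T$. A saddle point gives $-\Lambda^*\in\partial F_h(Z^*)$ and $\Lambda^*\in\partial F_t(Z^*)$, so $u^*=Z^*+\Lambda^*$ is a fixed point of $\mathsf T$.

The following lemma compares the quantized run with an error-free run.

**Lemma 1.** *Let $1\le i\le k$, let $v^i$ be $u^i$ or $u^*$, and let $v^{j+1}=\mathsf Tv^j$. Define $V\ge0$ by*

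$$V^2=\|u^{k+1}-v^{k+1}\|^2+\sum_{j=i}^k\|G^j-\mathsf Gv^j\|^2.$$

*Under (A), $V\le\|u^i-v^i\|+3\sum_{j=i}^k\sigma_j$. Under (U), for $2\le p<\infty$,*

$$\|V\|_{L^p}^2\le\|u^i-v^i\|_{L^p}^2+3(p-1)\sum_{j=i}^k\sigma_j^2.$$

Appendix A contains the proof. Restarting the comparison at every $i$ yields bounds at the last iterate.

**Theorem 1.** *For every admissible problem, the following bounds hold for $k\ge2$, with constants independent of $k$.*

*(i) Under (A), with $D_k=1+\sum_{j\le k}\delta_j$,*

$$\mathcal R_k\le\frac{CD_k}{\sqrt k},\qquad|\Gamma_k|\le\frac{CD_k^2}{\sqrt k}.$$

*(ii) Under (U), with $D_k=(1+\sum_{j\le k}\delta_j^2)^{1/2}$ and $2\le p<\infty$,*

$$\|\mathcal R_k\|_{L^p}\le\frac{C_pD_k\log k}{\sqrt k},\qquad\|\Gamma_k\|_{L^p}\le\frac{C_pD_k^2\log k}{\sqrt k}.$$

The proof is in Appendix B. Substituting $\delta_k=ck^{-\alpha}$ gives the sufficiency of all four entries of Table I. In case (ii), the decay is then polynomial in every $L^p$. By Markov's inequality and the Borel–Cantelli lemma, the convergence also holds almost surely.

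For Lipschitz losses we obtain more, as proved in Appendix C.

**Proposition 1.** *Suppose in addition that every $f_n$ is Lipschitz on $\mathbb R^d$. If (U) holds with $\delta_k=ck^{-\alpha}$ and $0<\alpha<1/2$, then $\mathbb E|\Gamma_k|=O(k^{-\alpha}\log^2k)$.*

## V. Counterexamples

We take $\rho=1$ throughout. Multiplying the losses by $\rho$ covers the general case.

### A. Stochastic Quantization

Consider a worker whose loss is the indicator of a point, so that its model is constant. Suppose that half of the entries of $\theta_n^k-\hat\theta_n^{k-1}$ equal $\pm R_n^k$ and the others are zero. The former are sent exactly. The latter lie midway between grid points and acquire independent fair errors $\pm\Delta_n^k/2$.

The same situation therefore recurs with the two halves exchanged, and

$$\Delta_n^{k+1}=\Delta_n^k/(2^{b_n^{k+1}}-1).\tag{4}$$

Every choice of bits satisfies the constraint of [1], and one bit keeps the step constant.

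For example, let $N=d=2$, let both losses be the indicator of $\{(1,0)\}$, and always use one bit. Then the dual residual has norm $\sqrt2$ for all $k\ge2$. This settles the zero entry of Table I. Our main example uses two such workers.

**Theorem 2.** *Suppose that $\limsup_kk^{1/4}\delta_k=\infty$. There is an admissible problem with $N=d=4$, and there are bit rules for workers 1 and 4 giving non-increasing steps $\Delta_n^k\le\delta_k$, such that Q-GADMM satisfies*

$$\limsup_k\mathbb E\Gamma_k=\infty\qquad\text{and}\qquad\limsup_k\Gamma_k=\infty\ \text{ almost surely}.$$

*This holds for any bit rules of workers 2 and 3 with $\Delta_n^k\le2^{-k}$.*

In particular, all four step sequences can be non-increasing and bounded by $\delta_k$. Hence [1, Theorem 2], with summability replaced by $\Delta_n^k\le ck^{-\alpha}$, is true for $\alpha>1/4$ and false for $\alpha<1/4$.

The proof is in Appendix D. The idea is that noise of size $\varepsilon$ from worker 1 carries a dual variable a distance of order $\varepsilon\sqrt T$ in $T$ iterations. Worker 1 then refines its grid, leaving that variable just beyond a wall. The noise of worker 4 keeps the wall inactive until that worker also refines its grid. The wall then pushes back by order $\varepsilon$, producing a loss of order $\varepsilon^2\sqrt T$ at a prescribed time.

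### B. Arbitrary Errors

**Theorem 3.** *In each of the following cases there are an admissible problem with $N=2$ and deterministic errors satisfying (A) with the stated property.*

*(i) If $\limsup_kk^{1/2}\delta_k=\infty$, then $d=5$ and $\limsup_k\|\theta_1^k-\theta_2^k\|=\infty$.*

*(ii) If $\limsup_kk^\gamma\delta_k=\infty$, where $\gamma=\frac34-\frac1{4(m-1)}$ for an integer $m\ge2$, then $d=2m+3$ and $\limsup_k\Gamma_k=\infty$.*

The proof, in Appendix E, builds a bad run for each finite horizon. Three extra coordinates then join infinitely many of these runs into one problem.

## VI. Conclusion

This article located the decay threshold of Q-GADMM at $k^{-1/4}$ and showed that unbiasedness lowers both critical exponents by exactly $1/2$. In either error model, there is a range of exponents in which the residuals must vanish although the loss can be unbounded.

We have not settled the boundary cases $\alpha=1/4$, $1/2$ and $3/4$, or whether $3/4$ is sharp in a single fixed dimension. Our examples use extended-valued losses, as [1] permits. The thresholds for finite losses that are not Lipschitz remain to be determined.

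## VII. Appendices

### A. Proof of Lemma 1

For bounded random vectors with $\mathbb E[e\mid Y]=0$, we use the inequality (cf. [17])

$$\|Y+e\|_{L^p}^2\le\|Y\|_{L^p}^2+(p-1)\|e\|_{L^p}^2.\tag{5}$$

It is trivial if $Y=0$. Otherwise, $\varphi(t)=\|Y+te\|_{L^p}^2$ is positive by Jensen's inequality, and $\varphi'(0)=0$. The Hessian of $\|x\|^p$ is at most $p(p-1)\|x\|^{p-2}I$. Concavity of $x^{2/p}$ and Hölder's inequality give $\varphi''\le2(p-1)\|e\|_{L^p}^2$, which proves (5).

At iteration $j$, consider the vector formed by $u^j-v^j$ and the differences $G^l-\mathsf Gv^l$ for $i\le l<j$. Transform it as follows.

1. Replace $u^j-v^j$ by the pair $2^{-1/2}(u^j-v^j,\ J_tu^j-J_tv^j)$.
2. Add $\sqrt2\,\zeta^j$ to the second member, which becomes $2^{-1/2}(w^j-J_tv^j)$.
3. Replace that member by $2^{-1/2}(J_hw^j-J_hJ_tv^j)$, and apply $(a,b)\mapsto2^{-1/2}(a+b,a-b)$ to the pair.
4. Add $\xi^{j+1}$ to the first member.

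By (3), the pair is now $(u^{j+1}-v^{j+1},\ G^j-\mathsf Gv^j)$. Steps 1 and 3 do not increase the norm. In steps 2 and 4, use the triangle inequality under (A), and (5) under (U). Induction on $j$ completes the proof. ∎

### B. Proof of Theorem 1

For real numbers $c_j$, let $\bar c_i$ be the average of $c_i,\dots,c_k$, and let $i_0=\lceil k/2\rceil$. Since $\bar c_{i+1}=\bar c_i+(\bar c_i-c_i)/(k-i)$, we have the suffix identity of [16]:

$$c_k=\bar c_{i_0}+\sum_{i=i_0}^{k-1}\frac{\bar c_i-c_i}{k-i}.\tag{6}$$

Take $c_j=\|\mathsf Gu^j\|$, and note that $\|G^j-\mathsf Gu^j\|\le\sigma_j$.

Let $V_i$ be the quantity in Lemma 1 with $v^i=u^i$. Since $\mathsf T$ is nonexpansive, $\|\mathsf Gv^j\|\le c_i$ for $j\ge i$. Let $V_*$ be the quantity with $i=1$ and $v^1=u^*$. The Cauchy–Schwarz inequality gives

$$\bar c_i-c_i\le\sigma_i+\frac{V_i}{\sqrt{k-i+1}},\qquad\bar c_{i_0}\le\sigma_{i_0}+\frac{V_*}{\sqrt{k/2}}.$$

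Under (A), we have $V_i\le3(k-i+1)\sigma_{i_0}$, $V_*\le CD_k$ and $\sigma_{i_0}\le CD_k/k$. Then (6) gives $c_k\le CD_k/\sqrt k$.

Under (U), we have $\|V_i\|_{L^p}\le\sigma_{i_0}\sqrt{3p(k-i+1)}$, $\|V_*\|_{L^p}\le C_pD_k$ and $\sigma_{i_0}\le CD_k/\sqrt k$. Then (6) gives $\|c_k\|_{L^p}\le C_pD_k\log(k+1)/\sqrt k$.

The same bounds hold for $\varrho_k=c_k+4\sigma_k$. Define the subgradients

$$y_h^k=w^k-X^{k+1}\in\partial F_h(X^{k+1}),\qquad y_t^k=u^k-Z^k\in\partial F_t(Z^k).$$

By (3) and nonexpansiveness of $P_t$, each of the following vectors has norm at most $\varrho_k$:

$$u^{k+1}-u^k,\quad Z^{k+1}-Z^k,\quad\hat Z^{k+1}-\hat Z^k,\quad X^{k+1}-Z^k,$$

$$y_h^k+y_t^k=G^k+\zeta^k,\qquad y_h^k+y_t^{k+1}=\hat Z^k-Z^{k+1}+\xi^{k+1}.\tag{7}$$

Thus $\mathcal R_{k+1}\le C\varrho_k$. Convexity gives

$$\langle\Lambda^*,Z^{k+1}-X^{k+1}\rangle\le\frac{\Gamma_{k+1}}\rho\le\langle y_h^k+y_t^{k+1},X^{k+1}-Z^*\rangle+\langle y_t^{k+1},Z^{k+1}-X^{k+1}\rangle.$$

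By nonexpansiveness, $\|X^{k+1}-Z^*\|\le\|u^k-u^*\|+2\sigma_k$ and $\|y_t^{k+1}-\Lambda^*\|\le\|u^{k+1}-u^*\|$. Therefore

$$|\Gamma_{k+1}|\le C\varrho_k\big(1+\|u^k-u^*\|+\|u^{k+1}-u^*\|\big).$$

Lemma 1 bounds the last factor by a multiple of $D_k$. This proves (i). For (ii), bound both factors in $L^{2p}$ and apply Hölder's inequality. ∎

### C. Proof of Proposition 1

For each head $n$, the blocks of $y_h^j$ on its edges sum to a subgradient of $f_n/\rho$, which is bounded. The same holds for the tails and $y_t^j$. Worker 1 has only one edge, and $\|y_h^j+y_t^j\|\le\varrho_j$. Moving along the chain therefore gives $\|y_h^j\|+\|y_t^j\|\le C(1+\varrho_j)$.

Put $\Psi_j=F_h(X^{j+1})+F_t(Z^j)-F^*/\rho$. Convexity, (7) and $Z^j=u^j-y_t^j$ imply

$$\Psi_j-\Psi_i\le\langle y_h^j+y_t^j,u^j-u^i\rangle+C(1+\varrho_i+\varrho_j)(\varrho_i+\varrho_j).$$

Here $y_h^j+y_t^j=u^j-u^{j+1}+\zeta^j+\xi^{j+1}$. For $j\ge i$, unbiasedness shows that the inner product has expectation at most

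$$\tfrac12\mathbb E\big[\|u^j-u^i\|^2-\|u^{j+1}-u^i\|^2+\varrho_j^2\big].$$

Now take $c_j=\mathbb E\Psi_j$. Telescoping gives $\bar c_i-c_i\le Ck^{-\alpha}\log k$ for $i\ge i_0$. The same argument with the saddle point in place of iterate $i$ gives $\bar c_{i_0}\le CD_k^2/k+Ck^{-\alpha}\log k$. By (6), $\mathbb E\Psi_k\le Ck^{-\alpha}\log^2k$.

Finally, $\Psi_k\ge-\|\Lambda^*\|\varrho_k$ and $|\Gamma_{k+1}-\rho\Psi_k|\le C\varrho_k$, which gives the claim. ∎

### D. Proof of Theorem 2

Replacing $\delta_k$ by $\min\{\delta_k,k^{-1/8}\}$, we may assume that $\delta_k\le1$ and $\delta_k\to0$. We split $\mathbb R^4$ into two planar blocks, marked by the subscripts $y$ and $s$. Inequalities between vectors are entrywise.

*1) Losses.* Let $n_j=(1,2^{-j})$ for $j\ge1$. For positive numbers $H_j\to\infty$ chosen below, define

$$\chi_j(y)=\langle n_j,y\rangle-H_j,\quad\chi=\max_j\chi_j,\quad M(y,s)=\max\{\|s\|,\chi(y)\},\quad h=2M^2.$$

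We call $\chi_j$ the $j$th wall. Locally, only finitely many walls enter the maximum. With $\iota$ denoting an indicator and $h^*$ the convex conjugate, set

$$f_1=f_4=\iota_{\{0\}},\qquad f_2=h^*,\qquad f_3(\theta)=\iota_{\{0\}}(\theta_y)+\|\theta_s\|^2.$$

Each loss is nonnegative and vanishes at zero. Hence zero is a saddle point, and $\Gamma_k\ge f_2(\theta_2^k)\ge0$.

We start from $\hat\theta_n^0=-\varepsilon_1(1,0,1,0)$. A common translation of the losses turns this into the zero initialization.

For $x\in\partial h(y,s)=4M\,\partial M(y,s)$, call the first entry $\pi$ of $x_y$ the *push*. If $M=0$, then $x=0$. Otherwise, the rule for the subdifferential of a maximum gives $x=(4Mt\,n,\ 4(1-t)s)$ with $t\in[0,1]$. If $t<1$, then $\|s\|=M$. If $t>0$, then $n$ is a convex combination of those $n_j$ for which $\chi_j(y)=M$. Since $\pi=4Mt$, we obtain three facts.

- **(a)** $0\le x_y\le(\pi,\pi)$, and $\pi>0$ implies $\chi(y)>0$.
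- **(b)** If $\pi<4\chi(y)$, then $\|s\|\ge\chi(y)$ and $\|x_s-4s\|\le\pi$.
- **(c)** If $\chi_j(y)<0$ for all $j\ne m$, then $f_2(x)=\langle x,(y,s)\rangle-h(y,s)=2M^2+\pi H_m$.

*2) Dynamics.* Write $A^k=\hat\theta_1^k$, $B^k=\hat\theta_4^k$ and $x^k=\theta_2^k$. By (1),

$$(y^k,s^k):=\lambda_1^{k-1}-\lambda_2^{k-1}+A^k+\hat\theta_3^k-2x^k\in\partial f_2(x^k),$$

so $x^k\in\partial h(y^k,s^k)$.

To eliminate worker 3, put $z^k=(\hat\theta_2^k+B^k)_s$ and $\mu^k=(\lambda_2^k-\lambda_3^k)_s$. Equations (1) and (2) give

$$\theta_3^{k+1}=\big(0,\tfrac14(z^k+\mu^k)\big),\qquad\mu^k-z^k=\tfrac12(\mu^{k-1}-z^{k-1})+O(2^{-k}).$$

Hence $\mu^k-z^k=O(k2^{-k})$, and

$$y^k+2x_y^k=y^{k-1}+A_y^k+o_y^k,$$

$$s^k+2x_s^k=s^{k-1}+\tfrac12x_s^{k-1}+\tfrac12\nu^k,\qquad\nu^k=B_s^{k-1}+2A_s^k+2o_s^k,\tag{8}$$

where $\|o^k\|_1\le Ck2^{-k}$. In (8), terms with index zero are set to zero and the difference is absorbed in $o^1$.

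The vector $(y^k,s^k)$ is a sum of two blocks of $u^k-P_tu^k$. Lemma 1 with $u^*=0$ therefore gives $\|s^k\|\le Ck$. In both bounds, $C\ge1$ is an absolute constant, independent of the $H_j$.

Write the right sides of (8) as $\tilde y^k$ and $9\tilde s^k$. Call iteration $k$ *free* if $x^k=(0,4s^k)$. Since $(I+2\partial h)^{-1}$ is single-valued,

$$\chi(\tilde y^k)\le\|\tilde s^k\|\quad\Longrightarrow\quad k\text{ is free and }(y^k,s^k)=(\tilde y^k,\tilde s^k).\tag{9}$$

If $k-1$ is free, then

$$\tilde s^k=s^{k-1}/3+\nu^k/18.\tag{10}$$

Also, $y^k=S^k-\Pi^k$, where

$$S^k=\sum_{j\le k}(A_y^j+o_y^j),\qquad\Pi^k=2\sum_{j\le k}x_y^j.$$

By (a), $y^k\le\tilde y^k\le S^k$. Moreover, $\|S^k\|_1\le k+2C$.

*3) Bit rules.* Let $Q=2^{10}-1$. We will choose times $0=T_0<T_1<\cdots$ and amplitudes $\varepsilon_{m+1}=\varepsilon_m/(2^{\beta_m}-1)$, with integers $\beta_m\ge1$. Let $\tau_m$ be the first $k\in(T_m/2,T_m]$ with $\chi_m(y^k)\ge\varepsilon_m/100$, or $T_m$ if there is none. Put $\tau_0=0$.

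Worker 1 uses ten bits at iteration 1 and $\beta_m$ bits at iteration $\tau_m+1$. Worker 4 uses $\beta_m$ bits at iteration $T_m+1$. At all other iterations, both use one bit.

By (4), each block of $A^k$ and $B^k$ has exactly one nonzero entry. Its position alternates, and the signs are independent and fair. Its modulus is $\varepsilon_m/Q$ for $A^k$ when $\tau_{m-1}<k\le\tau_m$, and $\varepsilon_m$ for $B^k$ when $T_{m-1}<k\le T_m$.

*4) Parameters.* We choose $T=T_m$ recursively, along a sequence on which $T^{1/4}\delta_T\to\infty$. Consecutive values of $2^b-1$ have ratio at most three, so we can take $\varepsilon=\varepsilon_m\in[\delta_T/6,\delta_T/2]$. The steps of both end workers are then at most $\delta_k$. Set

$$U=\varepsilon\sqrt T/Q,\qquad H_m=2^{-m-1}U.$$

Along this sequence, $\varepsilon\to0$ and $\varepsilon^2\sqrt T\to\infty$. For large $T$ we therefore have

$$T>8(T_{m-1}+1),\qquad H_m>T_{m-1}+4+2C,\qquad\frac{\varepsilon H_m}{8Q}\ge m,$$

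$$\sum_{k\ge T/4}Ck2^{-k}\le\frac\varepsilon{2Q},\qquad CT\,3^{2-T/4}\le\frac\varepsilon{200},\qquad\varepsilon\le\frac{\varepsilon_{m-1}}{Q(T_{m-1}+4)}.\tag{11}$$

The last condition is omitted for $m=1$.

Let $\bar S^k$ be the planar walk with step size $\varepsilon/Q$ formed from the positions and signs of $A_y^j$, $T_{m-1}<j\le k$. Let $\omega$ be the piecewise linear path with

$$\omega(0)=0,\qquad\omega(1/4)=\omega(1/2)=(-3,-3),\qquad\omega(1)=(7,-3).$$

Let $\mathcal E_m$ be the event that $\|\bar S^k/U-\omega(k/T)\|_\infty\le1/2$ for all $k\le T$.

By Donsker's theorem, the rescaled walk converges in the uniform norm topology to a nondegenerate planar Brownian motion. That motion stays in any tube around $\omega$ with positive probability. Enlarging $T$, we get $\mathbb P(\mathcal E_m)\ge c_0$ for an absolute $c_0>0$. These events are independent, since they involve disjoint sets of signs.

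Assume from now on that $\mathcal E_m$ occurs, and write $\tau=\tau_m$. Conditions (11), for stages $m$ and $m+1$, give the following.

- For $k\le\tau$, we have $\|S^k/U-\omega(k/T)\|_\infty\le1$.
- The total $\ell_1$ variation of $S$ between $\tau$ and $T+4$ is at most $\varepsilon/Q$.
- For $T/4\le k\le T+1$, we have $0.997\varepsilon\le\|\nu^k\|\le1.003\varepsilon$.
- For $T+2\le k\le T+4$, we have $\|\nu^k\|\le4\varepsilon/Q$.

*5) Iterations up to $T/2$.* Here $S^k\le(U,U)$. A positive push requires $\langle n_j,y^k\rangle>0$ for some $j$. In that case

$$\Pi_1^k\le\langle n_j,\Pi^k\rangle<\langle n_j,S^k\rangle\le2U.$$

Thus $0\le\Pi^k\le(2U,2U)$ throughout this period.

For $T/4\le k\le T/2$, we have $\tilde y^k\le0$, so these iterations are free by (9). By (10) and (11),

$$\|s^{\lfloor T/2\rfloor}\|\le\frac\varepsilon{200}+\frac{1.003\varepsilon}{12}\le\frac\varepsilon{11}.$$

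*6) Iterations from $T/2$ to $T$.* One increment of $S$ changes $\chi_m$ by at most $2\varepsilon/Q$, and pushes only lower it. By the definition of $\tau$, for $T/2<k\le T+4$,

$$\chi_m(\tilde y^k)\le\varepsilon/100+3\varepsilon/Q\le\varepsilon/50.$$

At these times all other walls are negative at $\tilde y^k$, and hence also at $y^k$. For $j>m$, this follows from $\|S^k\|_1<H_j$. For $j<m$, the second entry of $\tilde y^k$ is at most $-U$, so

$$\langle n_j,\tilde y^k\rangle\le H_m+\varepsilon-2^{-m}U\le0.$$

If $k\le T$, iteration $k-1$ is free and $\|s^{k-1}\|\le\varepsilon/11$, then (10) gives

$$\frac\varepsilon{50}\le\frac{0.997\varepsilon}{18}-\frac\varepsilon{33}\le\|\tilde s^k\|\le\frac{1.003\varepsilon}{18}+\frac\varepsilon{33}\le\frac\varepsilon{11}.$$

By (9) and induction, every iteration in $(T/2,T]$ is free, and $\|s^T\|\le\varepsilon/11$.

The threshold defining $\tau$ is reached. Otherwise $\tau=T$ and

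$$y^T=S^T-\Pi^{\lfloor T/2\rfloor}\ge(4U,-6U),$$

which gives $\chi_m(y^T)\ge U-H_m>\varepsilon/100$, a contradiction.

*7) The next four iterations.* Suppose that all pushes at $T+1,\dots,T+4$ are at most $\varepsilon/(8Q)$. Together they lower $\chi_m$ by at most $2\varepsilon/Q$. At these times, therefore,

$$\chi_m(y^k)\ge\varepsilon/100-3\varepsilon/Q>\varepsilon/200.$$

By (b), $\|s^k\|>\varepsilon/200$ and $\|x_s^k-4s^k\|\le\varepsilon/(8Q)$. Equation (8) then gives

$$\|s^k\|\le\frac{\|s^{k-1}\|}3+\frac{\|\nu^k\|}{18}+\frac\varepsilon{28Q}.$$

It follows that $\|s^{T+1}\|\le\varepsilon/11$, and then that $\|s^{T+4}\|\le\varepsilon/297+\varepsilon/(2Q)<\varepsilon/200$. This is a contradiction.

Hence one of the four pushes exceeds $\varepsilon/(8Q)$. By (c) and (11), $\Gamma_k\ge m$ at that iteration. Since $\Gamma_k\ge0$ always,

$$\sum_{k=T_m+1}^{T_m+4}\mathbb E\Gamma_k\ge c_0m.$$

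By the second Borel–Cantelli lemma, infinitely many $\mathcal E_m$ occur almost surely. Both assertions follow. ∎

### E. Proof of Theorem 3

*1) Runs.* Split the space into two blocks. A *run* is a sequence of pairs $x^k=(a^k;r^k)$, $y^k=(s^k;\ell^k)$ whose first pair is zero and which satisfies

$$\langle x^i,y^j\rangle\le\langle x^i,y^i\rangle\quad\text{for all }i,j.\tag{12}$$

In particular, $\langle x^i,y^i\rangle\ge0$. The *defects* of the run are

$$(e_1^k;e_2^k)=x^{k+1}+y^{k+1}-(a^k;\ell^k).$$

Given an infinite run indexed from 1, let $f_1(x)=\sup_j\langle x,y^j\rangle$. Let $f_2$ be the indicator of the subspace on which the second block vanishes. Both losses are nonnegative and vanish at zero, so the problem is admissible. By (12), $y^k\in\partial f_1(x^k)$.

Give worker 1 the error $(e_1^k;-e_2^k)$, and let worker 2 transmit exactly. Induction in (1) and (2) shows that

$$\theta_1^k=x^k,\qquad\theta_2^k=(a^k+e_1^k;0),\qquad\lambda_1^k=(0;-\ell^k-e_2^k).$$

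Indeed, $\theta_2^k-\lambda_1^k=x^{k+1}+y^{k+1}$, whose proximal point under $f_1$ is $x^{k+1}$. Worker 2 then projects $\hat\theta_1^{k+1}+\lambda_1^k$ onto the first block. Consequently,

$$\Gamma_k=\langle x^k,y^k\rangle,\qquad\|\theta_1^k-\theta_2^k\|\ge\|r^k\|.$$

It suffices to construct runs whose $k$th defect has maximum norm at most $\delta_k$ and along which these quantities are unbounded.

*2) Finite runs.* Let both blocks be $\mathbb R^m$. Fix an integer $K\ge2$, an angle $\beta$, and $\Phi=\operatorname{diag}(\phi_j)$ with $0<\phi_j\le K^{-1/2}$. For $0\le k\le K$, put

$$a_j^k=k\sin(\phi_j(K-k)+\beta),\qquad\ell_j^k=k\cos(\phi_j(K-k)+\beta),$$

$$r^k=-\Phi a^k,\qquad s^k=\Phi\ell^k.$$

All inner products in (12) vanish, so this is a run. In the complex coordinate $a_j+\mathrm i\ell_j$, its defect has modulus

$$\big|(k+1)(1-\mathrm i\phi_j)-ke^{-\mathrm i\phi_j}\big|\le\sqrt2+k\phi_j^2/2\le2.$$

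For (i), take $m=1$, $\phi_1=K^{-1/2}$ and $\beta=\pi/2$. Then $|r^K|=\sqrt K$.

For (ii), take

$$\psi=K^{-1/(2(m-1))},\qquad\phi_j=K^{-1/2}\psi^{j-1},\qquad\beta=\psi/m.$$

We claim that

$$\sum_{j=1}^m\cos(\phi_jt+\beta)\le m\cos\beta\qquad(0\le t\le K).\tag{13}$$

If $\phi_1t\le1$, each term is at most $\cos\beta$. Otherwise, since $\phi_mt\le1$, some $j$ satisfies $\psi<\phi_jt\le1$. That term is at most $1-\psi^2/3$. The sum is then at most $m-\psi^2/3\le m(1-\beta^2/2)\le m\cos\beta$, proving (13).

Thus $\langle\mathbf1,\ell^k\rangle\le H:=Km\cos\beta$, with equality at $k=K$. Put $\nu=\langle\mathbf1,\Phi a^K\rangle/m\ge\sqrt K\sin\beta/m$, and append the pair

$$\ell^{K+1}=\ell^K+\Phi a^K-\nu\mathbf1,\qquad s^{K+1}=\Phi\ell^{K+1},$$

$$a^{K+1}=a^K-s^{K+1},\qquad r^{K+1}=\nu\mathbf1-\Phi a^{K+1}.$$

The new defect is $(0;\Phi^2\ell^{K+1})$, whose entries have modulus at most 3. We still have $\langle x^i,y^j\rangle=0$ for $i\le K$. Moreover, $\langle x^{K+1},y^j\rangle=\nu\langle\mathbf1,\ell^j\rangle\le\nu H$, with equality for $j=K+1$. So (12) holds, and

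$$\langle x^{K+1},y^{K+1}\rangle\ge K^{3/2}\sin\beta\cos\beta\ge\frac{K^{2\gamma}}{2m}.$$

Given $\delta>0$, scale either run by $\delta/(3\sqrt m)$. Its defects now have Euclidean norm at most $\delta$, and it contains a pair with

$$\text{(i)}\ \ \|r\|\ge\frac{\delta\sqrt K}3,\qquad\text{or}\qquad\text{(ii)}\ \ \langle x,y\rangle\ge\frac{\delta^2K^{2\gamma}}{18m^2}.\tag{14}$$

*3) Returning to zero.* Since $\langle x,y\rangle\ge0$, each of $\|x\|$, $\|y\|$ and $\|(a;\ell)\|$ is at most $\|x+y\|$. The last norm grows by at most $\delta$ per step, so all of them are at most $B=(K+1)\delta$.

Extend the run as follows. Move $(a^k;\ell^k)$ a distance $\delta$ toward the origin, stopping there if it is closer, and call the result $q$. Let $y^{k+1}$ be the projection of $q$ onto the convex hull of the previous $y^j$, and put $x^{k+1}=q-y^{k+1}$.

This preserves (12), the defect bound and the bound $B$. Within $K+1$ steps the pair is zero. We call the resulting run, which has at most $2K+3$ pairs, an *excursion*.

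*4) Joining the excursions.* Add two coordinates to the first block and one to the second. For $w\ge0$, define the *travel pair*

$$X=(0,w,0;\,0,0),\qquad Y=(0,0,0;\,0,w).$$

Given $W,\eta>0$, put $\kappa=\sqrt{2\eta W}$, and lift each pair of an excursion to

$$X=(a,W,\kappa;\,r,-\eta),\qquad Y=(s,-\eta,\kappa;\,\ell,W).$$

For two lifted pairs, possibly with different parameters,

$$\langle X,Y'\rangle=\langle x,y'\rangle+\kappa\kappa'-\eta'W-\eta W'.\tag{15}$$

We start at the travel pair with $w=0$ and proceed in stages. At each stage, let $L\ge1$ be at least $(B'+1)/\eta'$ for every earlier stage. Choose $T$ large along a sequence on which $T^\gamma\delta_T\to\infty$, with $\gamma=1/2$ in case (i). Set

$$\delta=\delta_T,\qquad K=\lfloor T/(10L)\rfloor,\qquad W=L(B+1).$$

Take $\eta$ so small that $\eta$ and $2\kappa$ are at most $\min\{\delta,1\}$.

The stage moves through travel pairs to $w=W$, in increments of at most $\delta$. It then performs the lifted excursion and ends at the travel pair with $w=W$. Every defect has maximum norm at most $\delta$.

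Since $\delta K\to\infty$, for large $T$ the travel takes at most $3LK$ iterations and the whole stage ends before iteration $T$. Its defects therefore obey $\delta_T\le\delta_k$. Because $L$ is fixed before $T$, we can also make the bound (14) exceed the number of the stage.

It remains to check (12) for the whole sequence. Within one excursion, (15) equals $\langle x,y'\rangle$, so (12) and (14) are inherited. For different excursions, let primes mark the earlier one. In either order, (15) is at most

$$BB'+1-\eta'W\le(B+1)(B'+1-\eta'L)\le0.$$

Every inner product involving a travel pair equals $0$ or $-\eta w$. Since all diagonal products are nonnegative, (12) holds. We have obtained the required infinite run in dimension $2m+3$. ∎
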